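# How Much Can Task Order Matter in Continual Learning of Multiple Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several rules have been proposed for ordering tasks in continual learning, but it is not known how much any rule can gain. We answer this question in the linear teacher-student model of Li & Hiratani (2025), where a task set is described by an input and an output correlation matrix. When the targets are uncorrelated, one spectral function of the input correlation determines the final error of every order up to absolute constants. The worst order is then less than seven times worse than the best, for any number of tasks and any input similarity. In general, the largest possible gain from ordering lies between constant multiples of $\kappa/\log(2\kappa)$ and $\kappa$, where $\kappa$ is the condition number of the *output* correlation matrix, and both rates occur. The periphery-to-core rule can attain the largest gain up to a constant when targets are correlated, yet it can be asymptotically the worst order when they are not.

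## 1. Introduction

A network trained on several tasks in succession tends to lose what it learned earlier, and the size of the loss depends on the order of the tasks. Choosing a good order requires no replay memory and no change to the learning rule. It does require estimating task similarities and searching over permutations, so it is useful to know in advance how much can be gained.

Li & Hiratani (2025) expressed the final error of a linear student through two matrices. One, $C^{in}$, records the correlation between the inputs of different tasks. The other, $C^{out}$, records the correlation between their targets. The order enters their formula through the triangular part of $C^{in}$. They developed their ordering rules mainly for identical targets, and found a roughly seven-fold spread of the error with only five tasks.

A small example suggests that the choice of targets is important. Let tasks A and B have independent inputs, each with correlation $1/2$ to the input of task C. Their formula gives the following errors.

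| Order | Identical targets | Uncorrelated targets |
|---|---|---|
| A→B→C | $0$ | $48/64$ |
| A→C→B | $13/64$ | $41/64$ |
| C→A→B | $16/64$ | $48/64$ |

The same inputs produce an infinite ratio in one column and a ratio close to one in the other. With many strongly overlapping tasks, however, one might expect large ratios for any targets. We therefore ask: **given $C^{out}$, by what factor can task order change the error?**

We first show that, for uncorrelated targets, every order has error between $(2-\sqrt2)J$ and $4J$, where $J=\operatorname{tr}[(I-C^{in})(I+C^{in})^{-1}]$. This result is not perturbative and places no restriction on $C^{in}$. It extends to finite networks and partial training.

We then show that the answer for an arbitrary $C^{out}$ is its condition number, up to a logarithm that cannot be removed. The answer is the same whether the best order is compared with the worst order or with a random one. Finally, for tasks that share a few common factors and have uncorrelated targets, we determine the exact asymptotic range of the error.

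## 2. Related Work

Bell & Lawrence (2022) observed that placing dissimilar tasks next to each other helps. Lin et al. (2023) derived ordering principles for regression with independent Gaussian features, and Cao et al. (2026) obtained order-dependent upper bounds for convex losses. The closest work is Li & Hiratani (2025), whose model and error formula we use. Their rules come from a first-order expansion around a uniform similarity matrix. These studies identify promising orders, but do not bound the ratio between orders for a general input similarity.

A second line of work assumes that one predictor solves all tasks. Adversarial orders can then forget catastrophically (Evron et al., 2022), as can single-pass greedy orders (Tsipory et al., 2025), while random orders have vanishing error (Evron et al., 2025; Dereziński & Dong, 2026). Tsipory et al. remark that ordering may have little effect under strong assumptions on the features, such as commuting covariances. We obtain insensitivity to order for arbitrary input similarity from a condition on the targets. This is consistent with the known separations, because a shared isotropic teacher corresponds to $C^{out}=C^{in}$, which is ill-conditioned when tasks overlap strongly.

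The matrix in the error formula is the Gauss–Seidel iteration matrix of $C^{in}$. Oswald & Zhou (2017) bound its convergence rate under reordering, Sun & Ye (2021) show a polynomial gap between cyclic and randomized updates, and Yu & Diakonikolas (2026) give tight order-dependent bounds for the equivalent Kaczmarz method. These are worst-case convergence estimates. To our knowledge, a two-sided estimate of the Frobenius norm with constants independent of order, dimension and conditioning is new.

Our proofs use several known ideas. The identity (5) below underlies the classical convergence theory of Gauss–Seidel, and the contraction property in (6) appears in Haller & Szwarc (2005). The equality of the Frobenius norms of the symmetric and skew parts of a nilpotent matrix is familiar from Volterra operators (Gohberg & Krein, 1970). The slowly rotating tasks in Appendix C adapt a device used by Oswald & Zhou (2017) and Evron et al. (2022).

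## 3. Order-independent Bounds on the Error

### 3.1 Model Setting

Task $\mu\in\{1,\dots,P\}$ has input $A_\mu s\in\mathbb R^{N_x}$ and target $B_\mu s\in\mathbb R^{N_y}$, where $s\sim\mathcal N(0,I_{N_s})$. The mixing matrices are centered Gaussian. Corresponding entries of $A_\mu$ and $A_\nu$ have covariance $C^{in}_{\mu\nu}/N_s$, those of $B_\mu$ and $B_\nu$ have covariance $C^{out}_{\mu\nu}/N_s$, and all other pairs of entries are independent. We abbreviate the two correlation matrices as
$$C=C^{in},\qquad \Sigma=C^{out}.$$
Throughout, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\Sigma$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

The student starts from $W=0$ and is trained to convergence once on each task, in an order $\pi$. Its final error is the expectation of $N_y^{-1}\sum_\mu\|B_\mu-WA_\mu\|_F^2$. Define $(L_\pi)_{\mu\nu}=C_{\mu\nu}$ if $\nu$ is learned before $\mu$, and $(L_\pi)_{\mu\nu}=0$ otherwise. Then $C=I+L_\pi+L_\pi^T$. After transposition, Theorem 3.1 of Li & Hiratani (2025) states that, as $N_s/N_x\to0$, the final error converges to
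$$\epsilon_\pi=\|R_\pi\Sigma^{1/2}\|_F^2,\qquad R_\pi=L_\pi^T(I+L_\pi)^{-1}.\tag{1}$$

### 3.2 Analysis of the Final Error

Let $c_1,\dots,c_P$ be the eigenvalues of $C$, and define
$$J(C)=\operatorname{tr}\big[(I-C)(I+C)^{-1}\big]=\sum_{i}\frac{(1-c_i)^2}{2(1+c_i)}.\tag{2}$$
The two expressions agree because $\sum_i(c_i-1)=0$. They show that $0\le J\le P$, with $J=0$ only for $C=I$. This order-independent quantity controls the error of every order (see Appendix A.1–A.3 for the proof).

**Theorem 3.1.** *For all correlation matrices $C,\Sigma$ and every order $\pi$,*
$$(2-\sqrt2)\,\lambda_{\min}\,J(C)\;\le\;\epsilon_\pi\;\le\;4\,\lambda_{\max}\,J(C).$$
*In particular, if $\Sigma=I$, the errors of any two orders differ by a factor of at most*
$$K=4+2\sqrt2<7.$$

The order-invariance of $\|L_\pi\|_F$ does not give this result. Comparing $R_\pi$ with $L_\pi$ loses a factor $\|I+L_\pi\|^2$, which grows like $P^2$ when the average similarity is a positive constant.

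The theorem also says when ordering can prevent forgetting. Suppose $P\to\infty$ with $\kappa$ bounded. Then $\epsilon_\pi/P\to0$ for some choice of orders if and only if it does so for all choices. By (2), this happens exactly when the empirical eigenvalue distribution of $C$ converges weakly to the point mass at one.

As an example, take the chain $C_{\mu\nu}=a^{|\mu-\nu|}$ with $0\le a<1$. Szegő's limit theorem gives
$$\frac JP\to\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac{1-a^2}{1-a\cos\theta}\Big)d\theta=1-\sqrt{1-a^2}.$$

### 3.3 Finite Networks and Partial Training

The comparison between orders requires neither the limit $N_s/N_x\to0$ nor random inputs. Consider the update
$$W\leftarrow W+\omega\,(B_\mu-WA_\mu)A_\mu^+,\qquad 0<\omega\le1,\tag{3}$$
where $\omega=1$ is training to convergence (see Appendix A.4 for the proof).

**Theorem 3.2.** *Fix any $A_1,\dots,A_P$ with $s_-I\preceq A_\mu^TA_\mu\preceq s_+I$, where $s_->0$, and let $\Sigma$ be nonsingular. Under (3), the final errors of any two orders, averaged over $\{B_\mu\}$, differ by a factor of at most $K\kappa\,(s_+/s_-)^2$.*

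Nothing is assumed about the relative position of the input subspaces. In the Gaussian model, standard singular value concentration and a union bound give $s_+/s_-\to1$ in probability whenever $N_s+\log P=o(N_x)$. The comparison thus holds far beyond the range $P\ll N_x/N_s$ in which (1) was derived.

## 4. Gain from Task-order Optimization

### 4.1 Impact of Output Correlation

We measure the possible effect of ordering by
$$\Gamma(\Sigma)=\sup_C\frac{\max_\pi\epsilon_\pi}{\min_\pi\epsilon_\pi},\qquad \Gamma_{\rm rand}(\Sigma)=\sup_C\frac{\langle\epsilon_\pi\rangle_\pi}{\min_\pi\epsilon_\pi}.$$
Here $\langle\cdot\rangle_\pi$ is the average over all orders. The suprema range over correlation matrices for which some order has positive error, and a positive number divided by zero is infinite.

Theorem 3.1 shows that a large gain requires an ill-conditioned $\Sigma$. Conversely, every ill-conditioned $\Sigma$ permits a large gain, whatever its eigenvectors are (see Appendix B.1–B.2 for the proof).

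**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $P\ge3$ and every nonsingular correlation matrix $\Sigma$,*
$$\frac{c\,\kappa}{\log(2\kappa)}\;\le\;\Gamma_{\rm rand}(\Sigma)\;\le\;\Gamma(\Sigma)\;\le\;K\kappa.$$
*If $\Sigma$ is singular, both quantities are infinite.*

The condition $P\ge3$ is necessary, since for two tasks both orders have the same error by symmetry. The lower bound uses two groups of tasks, coupled so that learning one group first makes every row of $R_\pi$ point in a low-variance direction of $\Sigma$. A random order does not preserve this alignment.

### 4.2 Tightness of the Bounds

Neither side of Theorem 4.1 can be improved by more than a constant (see Appendix B.3–B.4 for the proof). Recall that the periphery-to-core rule of Li & Hiratani (2025) sorts tasks by increasing row sum of $C$.

**Theorem 4.2.**

*(a) Let $P\ge3$ and $\Sigma=\rho_o\mathbf 1\mathbf 1^T+(1-\rho_o)I$ with $0\le\rho_o<1$. Then*
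$$\Gamma_{\rm rand}(\Sigma)\ge\frac{\kappa}{420},\qquad\text{where}\quad\kappa=1+\frac{P\rho_o}{1-\rho_o}.$$
*The periphery-to-core rule achieves this gain on a matrix $C$ with nonnegative entries.*

*(b) There is a sequence of correlation matrices with $\kappa\to\infty$ and $\Gamma(\Sigma)=O(\kappa/\log\kappa)$.*

Part (a) determines the gain, up to constants, for the family of output correlations used in the perturbation theory of Li & Hiratani (2025). In our example, a random order has average total error at least a constant times $\rho_oP$. The periphery-to-core order has total error at most $\frac34(1-\rho_o)$.

## 5. Application to Tasks with Shared Factors

Suppose that $C$ differs from a multiple of the identity by a matrix of low rank. This includes uniform similarity $m$, as well as task sets in which a fraction $m$ of each input's variance comes from a few shared factors. For uncorrelated targets, the constants can then be found exactly (see Appendix C for the proof).

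**Theorem 5.1.** *Let $\Sigma=I$, $0<m\le1$ and $r=\operatorname{rank}(C-(1-m)I)$. Every order satisfies*
$$\frac{m}{2-m}-\frac{4r}{P}\;\le\;\frac{\epsilon_\pi}{P}\;\le\;\frac{m}{2-m}+m+\frac{6r}{P}.$$
*For each $0<m<1$, there is a sequence of nonnegative correlation matrices with $r/P\to0$ on which the optimal order approaches the lower endpoint and the periphery-to-core order approaches the upper endpoint.*

The largest limiting ratio in this class is therefore $3-m$. Letting $m\to0$ shows that $K$ cannot be replaced by any number below three.

The example also explains why the periphery-to-core rule can fail. Learning the most typical task last writes its target into the direction that the other tasks share. When the targets are uncorrelated, this adds independent noise to almost every earlier task.

## 6. Discussion

In this model, the order acts on the input correlation, but the size of its effect is limited by the output correlation. A gain beyond a constant requires some combinations of targets to have much smaller variance than others, and any such imbalance can be exploited for suitable inputs. Identical targets form a singular case in which no finite limit exists. The results suggest estimating target similarity separately from input similarity before investing in order optimization.

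### Limitations

The best value of $K$ lies in $[3,\,4+2\sqrt2]$, and we have not determined it. The lower bound in Theorem 4.1 concerns a suitably chosen $C$, so a large $\kappa$ does not guarantee a large gain on a given task set. Orders may depend on the inputs and on $\Sigma$, but not on the realized target matrices. Finally, the student is linear and sees each task once, and we have not run experiments on nonlinear networks.

## A. Analysis of the Order-independent Bounds

Unsubscripted norms are Euclidean for vectors and spectral for matrices.

### A.1 Decomposition of the Error

Let $L$ be any real nilpotent $n\times n$ matrix with $C=I+L+L^T\succeq0$. Put
$$H=I+C,\qquad S=(I+L)^{-1},\qquad \Phi=I-S=LS,\qquad R=L^TS,$$
and let $J=J(C)=2\operatorname{tr}H^{-1}-n$.

**Theorem A.1.** $\;(2-\sqrt2)J\le\|\Phi\|_F^2\le\|R\|_F^2\le4J$.

Theorem 3.1 follows by taking $L=L_\pi$, because $\lambda_{\min}\|R_\pi\|_F^2\le\epsilon_\pi\le\lambda_{\max}\|R_\pi\|_F^2$. We prove the middle inequality here and the outer ones in the next two subsections.

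Since $L$ and $\Phi$ are nilpotent,
$$\operatorname{tr}H=2n,\quad \operatorname{tr}\Phi=\operatorname{tr}\Phi^2=0,\quad \operatorname{tr}S=n,\quad \|S\|_F^2=n+\|\Phi\|_F^2.\tag{4}$$
From $H=(I+L)+(I+L)^T$ we get
$$S+S^T=S^THS.\tag{5}$$
Consequently $I-\Phi^T\Phi=S^TCS\succeq0$, so
$$\|\Phi\|\le1,\qquad\|S\|\le2.\tag{6}$$

Define $V=H^{1/2}SH^{1/2}-I$. Expanding $V^TV$ and using (5) shows that $V$ is orthogonal. Moreover,
$$S=H^{-1/2}(I+V)H^{-1/2},\qquad (I+L)^TS=HS-I=H^{1/2}VH^{-1/2}.\tag{7}$$
The order thus acts only through the orthogonal matrix $V$.

Now $R=(I+L)^TS-S$, and the Frobenius inner product of these two terms is $\operatorname{tr}S=n$. By (4) and (7),
$$\|R\|_F^2=\|\Phi\|_F^2+\chi,\qquad \chi:=\|H^{1/2}VH^{-1/2}\|_F^2-n.\tag{8}$$
The squared singular values of $H^{1/2}VH^{-1/2}$ have product one. The arithmetic–geometric mean inequality gives $\chi\ge0$, which proves the middle inequality.

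### A.2 Proof of the Lower Bound

Write $\Phi=X+Y$ with $X$ symmetric and $Y$ skew-symmetric. By (5), $I-X=\frac12S^THS\succ0$. Since $S=(I-X)-Y$,
$$2H^{-1}=S(I-X)^{-1}S^T=(I-X)+Y(I-X)^{-1}Y^T.$$
Choose an orthonormal eigenbasis of $X$, with eigenvalues $x_i<1$. Let $y_i\ge0$ be the diagonal entries of $Y^TY$ in this basis. Taking traces and using $\operatorname{tr}X=0$ gives
$$J=\sum_i\frac{y_i}{1-x_i}.$$

By (6), $X^2+Y^TY=\frac12(\Phi^T\Phi+\Phi\Phi^T)\preceq I$, so $y_i\le1-x_i^2$. By (4), $\|X\|_F^2-\|Y\|_F^2=\operatorname{tr}\Phi^2=0$, so
$$\sum_ix_i^2=\sum_iy_i=\tfrac12\|\Phi\|_F^2.$$

For $x<1$ and $0\le y\le1-x^2$, we have
$$\frac{y}{1-x}\le\Big(1+\frac{\sqrt2}4\Big)y+\Big(1+\frac{3\sqrt2}4\Big)x^2.$$
Indeed, both sides are affine in $y$. The case $y=0$ is trivial, and the case $y=1-x^2$ reduces to $(x-1/\sqrt2)^2\ge0$. Summing over $i$ yields $J\le\frac{2+\sqrt2}{2}\|\Phi\|_F^2$, which is the first inequality of Theorem A.1.

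### A.3 Proof of the Upper Bound

Now work in an orthonormal eigenbasis of $H$. Let $t_i\in(0,1]$ be the eigenvalues of $H^{-1}$. Put $v_i=V_{ii}\in[-1,1]$ and $f(t)=(1-2t)^2/t=1/t-4+4t$.

We have $\sum_i2t_i=J+n$ and $\sum_i1/t_i=2n$. By (7), $\sum_it_i(1+v_i)=\operatorname{tr}S=n$. These identities give two expressions for $J$:
$$\sum_if(t_i)=2J,\qquad\sum_i2t_i(1-v_i)=2J.\tag{9}$$

Using $\|\Phi\|_F^2=2\|Y\|_F^2=\frac12\|S-S^T\|_F^2$ and (7),
$$\|\Phi\|_F^2=\frac12\sum_{i\ne j}t_it_j(V_{ij}-V_{ji})^2\le2\sum_{i\ne j}t_it_jV_{ij}^2.$$
Since $\sum_{i,j}V_{ij}^2=n$, we also have $\chi=\sum_{i\ne j}V_{ij}^2(t_j/t_i-1)$. Hence
$$\|R\|_F^2\le\sum_{i\ne j}V_{ij}^2\Big[t_j\Big(2t_i+\frac1{t_i}\Big)-1\Big]\le\sum_{i\ne j}V_{ij}^2\Big[3t_j-1+\Big(2t_i+\frac1{t_i}-3\Big)_+\Big],$$
where $(\cdot)_+$ is the positive part and we used $0<t_j\le1$. The squared off-diagonal entries of $V$ sum to $1-v_i^2$ in both row $i$ and column $i$. Therefore
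$$\|R\|_F^2\le\sum_i(1-v_i^2)\,g(t_i),\qquad g(t)=3t-1+\Big(\frac{(1-t)(1-2t)}{t}\Big)_+.$$

By (9), it remains to prove that, for $t\in(0,1]$ and $|v|\le1$,
$$(1-v^2)\,g(t)\le f(t)+2t(1-v).$$
If $t\le\frac12$, then $g(t)=f(t)+t$, and the claim follows from $1-v^2\le\min\{1,2(1-v)\}$. If $t\ge\frac12$, then $g(t)=t+(2t-1)$, and
$$f(t)+2t(1-v)-t(1-v^2)=f(t)+t(1-v)^2\ge2(2t-1)(1-v)\ge(2t-1)(1-v^2).$$
The first inequality here is the arithmetic–geometric mean inequality. This completes the proof of Theorem A.1. ∎

### A.4 Proof of Theorem 3.2

Write $A_\mu=Q_\mu D_\mu$ with $D_\mu=(A_\mu^TA_\mu)^{1/2}$ and $Q_\mu^TQ_\mu=I$. Let $n=PN_s$, and let $D$ be block diagonal with blocks $D_\mu$. Let $L$ have block $\omega Q_\mu^TQ_\nu$ in position $(\mu,\nu)$ when $\nu$ precedes $\mu$, and zero otherwise. Then $L$ is nilpotent, and
$$I+L+L^T=(1-\omega)I+\omega\,[Q_\mu^TQ_\nu]_{\mu,\nu}$$
is positive semidefinite and independent of the order. Define $S,\Phi,R,\chi,J$ from this $L$.

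Let $Z_\mu=(B_\mu D_\mu^{-1}-WQ_\mu)^T$, evaluated just before task $\mu$. Update (3) adds $\omega Z_\mu^TQ_\mu^T$ to $W$. Stack the $Z_\mu$ into $Z$ and the $B_\mu^T$ into $\mathbf B$. Then $(I+L)Z=D^{-1}\mathbf B$, and the transposed final residuals stack to
$$D\big[(I+L)-(\omega I+L+L^T)\big]Z=-DR_\omega D^{-1}\mathbf B,\qquad R_\omega:=R-(1-\omega)S.$$
Since $\mathbb E\,\mathbf B\mathbf B^T=(N_y/N_s)\,\Sigma\otimes I$, the expected final error is exactly
$$N_s^{-1}\big\|DR_\omega D^{-1}(\Sigma\otimes I)^{1/2}\big\|_F^2.\tag{10}$$
This lies between $\lambda_{\min}s_-/s_+$ and $\lambda_{\max}s_+/s_-$ times $\|R_\omega\|_F^2/N_s$.

Next, $\operatorname{tr}(S^TR)=\operatorname{tr}(\Phi^TS)=-\|\Phi\|_F^2$. Together with (4) and (8), this gives
$$\|R_\omega\|_F^2=(1-\omega)^2n+(2-\omega)^2\|\Phi\|_F^2+\chi.$$
By Theorem A.1 and $2-\omega\ge1$, the sum of the last two terms lies between $(2-\sqrt2)(2-\omega)^2J$ and $4(2-\omega)^2J$. The first term is nonnegative and independent of the order. So $\|R_\omega\|_F^2$ varies by a factor of at most $K$, and the theorem follows. ∎

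## B. Analysis of the Gain from Ordering

Write $q(x)=x^T\Sigma x/\|x\|^2$. For a set of tasks $\mathcal I$, let $z_{\mathcal I}$ be the vector $z$ with its entries outside $\mathcal I$ set to zero.

### B.1 A Construction with Two Groups of Tasks

**Lemma B.1.** *Suppose $0<\|z_{\mathcal I}\|^2\le\|z\|^2/3$. Set*
$$u=-\frac{z_{\mathcal I}}{\|z_{\mathcal I}\|},\quad v=\frac{z_{\mathcal I^c}}{\|z_{\mathcal I^c}\|},\quad\delta=\frac{\|z_{\mathcal I}\|}{\|z_{\mathcal I^c}\|},\quad C=I+\delta(uv^T+vu^T).$$
*Then $C$ is a correlation matrix. Any order that learns $\mathcal I$ first has error $\delta^2(1+\delta^2)q(z)$, whereas $\langle\epsilon_\pi\rangle_\pi\ge\delta^2q(z_{\mathcal I})/140$. In particular, if $q(z_{\mathcal I})>0$,*
$$\Gamma_{\rm rand}(\Sigma)\ge\frac{q(z_{\mathcal I})}{210\,q(z)}.$$

*Proof.* The unit vectors $u,v$ have disjoint supports, and $\delta^2\le\frac12$. So $C$ has unit diagonal and spectrum in $[1-\delta,1+\delta]$.

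If $\mathcal I$ comes first, then $L=\delta vu^T$ and $L^2=0$. Hence $R=L^T(I-L)=\delta u(v-\delta u)^T$. The vector $v-\delta u$ is parallel to $z$ and has squared norm $1+\delta^2$, which gives the stated error.

For an arbitrary order, $CS=I+R$. Substituting $S=C^{-1}(I+R)$ into $R=L^TS$ gives
$$(I-L^TC^{-1})R=L^TC^{-1}.$$
Since $\|L\|\le\|L\|_F=\delta$, we have $\|I-L^TC^{-1}\|\le1/(1-\delta)$. Thus
$$\epsilon_\pi\ge(1-\delta)^2\|L_\pi^TC^{-1}\Sigma^{1/2}\|_F^2.$$
The average of $L_\pi^T$ over orders is $(C-I)/2$, which commutes with $C^{-1}$. Jensen's inequality gives
$$\langle\epsilon_\pi\rangle_\pi\ge\frac{(1-\delta)^2}{4(1+\delta)^2}\|(C-I)\Sigma^{1/2}\|_F^2=\frac{(1-\delta)^2}{4(1+\delta)^2}\,\delta^2\big(q(u)+q(v)\big).$$
The fraction exceeds $1/140$ for $\delta\le1/\sqrt2$. The last claim follows from $1+\delta^2\le3/2$. ∎

### B.2 Proof of Theorem 4.1

The upper bound follows from Theorem 3.1. For the lower bound, we find a low-variance vector $z$ that has a high-variance restriction $z_{\mathcal I}$.

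**Choosing the vector.** Let $z^0$ and $x$ be orthonormal eigenvectors of $\Sigma$ for $\lambda_{\min}$ and $\lambda_{\max}$. After replacing $x$ by $-x$ if necessary, the set $\mathcal A=\{\mu:x_\mu\ne0,\ x_\mu z^0_\mu\ge0\}$ satisfies $\|x_{\mathcal A}\|^2\ge\frac12$. Put $z=z^0+\kappa^{-1/2}x$. Then $\|z\|^2\le2$ and $q(z)\le2\lambda_{\min}$.

**Choosing a high-variance restriction.** On $\mathcal A$, the ratios $\theta_\mu=z_\mu/x_\mu$ are at least $\kappa^{-1/2}$. Since $\sum_{\mathcal A}x_\mu^2\theta_\mu^2\le2$, indices with $\theta_\mu>\sqrt8$ contribute at most $\frac14$ to $\|x_{\mathcal A}\|^2$.

Cover $[\kappa^{-1/2},\sqrt8]$ by $N=\lceil\log_2\sqrt{8\kappa}\rceil$ intervals of the form $[\theta,2\theta]$. For one of them, the set $\mathcal I_0=\{\mu\in\mathcal A:\theta_\mu\in[\theta,2\theta]\}$ has $\|x_{\mathcal I_0}\|^2\ge1/(4N)$. Then
$$q(z_{\mathcal I_0})\ge\lambda_{\max}\frac{\big(\sum_{\mathcal I_0}x_\mu^2\theta_\mu\big)^2}{\sum_{\mathcal I_0}x_\mu^2\theta_\mu^2}\ge\frac{\lambda_{\max}}2\|x_{\mathcal I_0}\|^2\ge\frac{\lambda_{\max}}{8N}.$$
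Perturb $z$ slightly so that it has no zero entry, while $q(z)\le3\lambda_{\min}$ and $q(z_{\mathcal I_0})\ge\lambda_{\max}/(9N)$.

**Reducing its norm.** Call $\|z_{\mathcal I}\|^2/\|z\|^2$ the mass of $\mathcal I$. Split $\mathcal I_0$ into singletons, and repeatedly merge two parts whenever their total mass is at most $\frac13$. At most five parts remain, since six would form three disjoint pairs of total mass above one.

By Cauchy–Schwarz, $z_{\mathcal I_0}^T\Sigma z_{\mathcal I_0}\le5\sum_{\mathcal I}z_{\mathcal I}^T\Sigma z_{\mathcal I}$, where the sum is over the parts. So some part has $q(z_{\mathcal I})\ge q(z_{\mathcal I_0})/5$.

If this part is not a singleton, its mass is at most $\frac13$. If it is a singleton, replace it by the lightest singleton among all $P$ tasks. That singleton has mass at most $1/P\le\frac13$, and $q$ equals one on every singleton. In either case Lemma B.1 gives
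$$\Gamma_{\rm rand}(\Sigma)\ge\frac{\kappa}{210\cdot135\,N},$$
and $N=O(\log(2\kappa))$.

If $\Sigma$ is singular, take vectors $z$ without zero entries that converge to a unit null vector. Let $\mathcal I$ be the lightest singleton. Then $q(z_{\mathcal I})=1$ and $q(z)\to0$, so $\Gamma_{\rm rand}(\Sigma)=\infty$. ∎

### B.3 Proof of Theorem 4.2(a)

Let $k=\lfloor P/3\rfloor$ and $p=P-k$, so that $2k\le p\le4k$. Take $|\mathcal I|=p$, and let $z$ equal $-1/p$ on $\mathcal I$ and $1/k$ elsewhere. Lemma B.1 applies with $\delta^2=k/p\in[\frac14,\frac12]$.

The off-diagonal entries of $C$ are $1/p$ between the groups and zero within them. The off-diagonal row sums are $k/p$ on $\mathcal I$ and $1$ elsewhere, so the periphery-to-core rule learns $\mathcal I$ first. Since $z\perp\mathbf 1$, we have $q(z)=1-\rho_o=\lambda_{\min}$. Also $q(z_{\mathcal I})=1+(p-1)\rho_o\ge\lambda_{\max}/2$. The lemma gives the claim and the two error estimates stated after the theorem. ∎

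### B.4 Proof of Theorem 4.2(b)

**Construction.** Let $P=2n$ with $n$ sufficiently large, and let $\eta=2^{-8n}$. Let $z=(\zeta,-\zeta)$ be the unit vector with $\zeta_i\propto2^{-i}$ for $i=1,\dots,n$. Then $z\perp\mathbf 1$ and
$$|z_\mu|\ge2^{-n},\qquad\|z_{\mathcal I}\|_1\le4\|z_{\mathcal I}\|_\infty\quad\text{for every }\mathcal I.\tag{11}$$
Define
$$\Sigma=\eta I+\frac{1-\eta}2\Big[\mathbf 1\mathbf 1^T+I-zz^T+\sum_{i=1}^n\zeta_i^2(e_i+e_{n+i})(e_i+e_{n+i})^T\Big].$$
The matrix in brackets is positive semidefinite, has diagonal entries equal to two, and annihilates $z$. So $\Sigma$ is a correlation matrix with $\lambda_{\min}=\eta$. It also satisfies $P/2\le\lambda_{\max}\le P$ and $\Sigma\succeq\frac12(I-zz^T)$.

It follows that $\kappa/\log\kappa=\Theta(1/\eta)$, so it suffices to prove $\Gamma(\Sigma)=O(1/\eta)$.

**Reduction to nearly rank one.** Fix $C\ne I$ and an optimal order $\sigma$. Write $L=L_\sigma$ and $R=R_\sigma$. If $\epsilon_\sigma\ge\eta P\|R\|_F^2$, then Theorem A.1 gives $\epsilon_\pi\le PK\|R\|_F^2\le K\epsilon_\sigma/\eta$ for every $\pi$, as required.

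Otherwise, write $R=\xi z^T+E$ with $\xi=Rz$. Then
$$\tfrac12\|E\|_F^2\le\epsilon_\sigma<\eta P\big(\|\xi\|^2+\|E\|_F^2\big),$$
so $\|E\|_F\le2\sqrt{\eta P}\,\|\xi\|$. We also have $\|I+L\|\le P$ and $\|\xi\|^2\le4J\le4P$. For large $n$, the matrix $E'=E(I+L)$ therefore satisfies
$$\|E'\|_F\le2^{-3n}\min\{1,\|\xi\|\}.$$

Put $z'=(I+L)^Tz$ and $b=z^Tz'=\frac12z^T(I+C)z\ge\frac12$. From $L^T=R(I+L)$ and $z'=z+L^Tz$, we obtain
$$L^T=\xi z'^T+E',\qquad z'=z+b\xi+E'z.\tag{12}$$

**Using the zero diagonal of $L$.** By (12), $|\xi_\mu z'_\mu|\le2^{-3n}\|\xi\|$ for every $\mu$. Let $\mathcal I=\{\mu:|z'_\mu|\le|z_\mu|/2\}$.

Outside $\mathcal I$, (11) gives $|\xi_\mu|\le2^{1-2n}\|\xi\|$. For large $n$, these entries contribute at most half of $\|\xi\|_1$.

On $\mathcal I$, (12) gives $|z_\mu+b\xi_\mu|\le\frac34|z_\mu|$, and hence $\frac14|z_\mu|\le b|\xi_\mu|\le\frac74|z_\mu|$. By (11),
$$\|\xi\|_1\le2\|\xi_{\mathcal I}\|_1\le\frac{14}b\|z_{\mathcal I}\|_\infty\le\min\Big\{\frac{14}b,\ 56\|\xi\|\Big\}.$$
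Equation (12) now gives $\|z'\|_1\le4+14+1=19$, and then
$$\ell:=\sum_{\mu<\nu}|C_{\mu\nu}|=\sum_{\mu,\nu}|L_{\mu\nu}|\le19\|\xi\|_1+P\|E'\|_F\le20\|\xi\|_1=O(\min\{1,\|\xi\|\}).$$

**Bounding every other order.** The rows of $\Sigma^{1/2}$ are unit vectors, so $\|M\Sigma^{1/2}\|_F\le\sum_{\mu,\nu}|M_{\mu\nu}|$ for any matrix $M$. For any order, $R_\pi=L_\pi^T-L_\pi^T(I+L_\pi)^{-1}L_\pi$. Using (6),
$$\epsilon_\pi\le(\ell+2\ell^2)^2=O(\|\xi\|^2).$$
Finally, $\epsilon_\sigma\ge\eta\|R\|_F^2\ge\eta\|\xi\|^2$. All implied constants are absolute, so $\Gamma(\Sigma)=O(1/\eta)$. ∎

## C. Analysis of Tasks with Shared Factors

### C.1 Proof of the Bounds in Theorem 5.1

Let $F=C-(1-m)I$ and $b=2-m\in[1,2)$, so that $H=bI+F$. By (5),
$$S^TFS=S+S^T-bS^TS.$$
This matrix has rank $r$. Since $S^TS\preceq S+S^T\preceq4I$, its eigenvalues lie in $[-4,4]$. By (4), its trace is $mP-b\|\Phi\|_F^2$. Hence
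$$\Big|\,\|\Phi\|_F^2-\frac{mP}{2-m}\Big|\le4r.$$

Next,
$$\chi=(b\operatorname{tr}H^{-1}-P)+\operatorname{tr}(F\,VH^{-1}V^T).$$
All but $r$ eigenvalues of $bH^{-1}$ equal one, and the others are at most two. So the first term is at most $r$. Since $0\preceq VH^{-1}V^T\preceq I$, the second term is at most the sum of the positive eigenvalues of $F$. That sum is at most $mP+r$, because $\operatorname{tr}F=mP$ and $F\succeq-I$.

Thus $0\le\chi\le mP+2r$, and (8) gives both bounds.

### C.2 Attaining Both Endpoints

Take orthonormal vectors $e_0,e_1,\dots,e_n,e_*$, and let $\vartheta=\pi/(2k)$. Let $C$ be the Gram matrix of $n$ *ordinary* tasks and $k+1$ *rotating* tasks:
$$a_i=\sqrt m\,e_0+\sqrt{1-m}\,e_i\quad(1\le i\le n),\qquad g_j=\cos(j\vartheta)\,e_0+\sin(j\vartheta)\,e_*\quad(0\le j\le k).$$
Its entries are nonnegative, and $r\le k+3$. We first let $n\to\infty$ with $k$ fixed.

Apply (10) with $N_s=N_y=\omega=1$. It shows that $\epsilon_\pi$ is the expected total squared residual of the learner $w\leftarrow w+(y-a^Tw)a$. Here $w$ starts at zero, $a$ runs through the task vectors, and the targets $y$ are independent standard Gaussians. Each update preserves $\operatorname{Cov}(w)\preceq I$. The rotating tasks therefore contribute at most $4(k+1)=o(n)$ to the error.

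Let $h=e_0^Tw$. Write $h_i$ for its value just after task $a_i$, and $h_{\rm end}$ for its final value. Only task $a_i$ changes the coordinate $e_i$. Its update is therefore $h\leftarrow(1-m)h+\sqrt m\,y$, and its final residual is $\sqrt m\,(h_i-h_{\rm end})$.

Along a run of consecutive ordinary tasks, $\operatorname{Var}h$ converges geometrically to $1/(2-m)$. There are at most $k+2$ runs. Whenever $h_{\rm end}$ is independent of all the $h_i$, it follows that
$$\frac{\epsilon_\pi}P=\frac m{2-m}+m\operatorname{Var}h_{\rm end}+o(1).\tag{13}$$

**The periphery-to-core order.** The row sums of $C$ are $nm+O(k)$ for $a_i$ and $n\sqrt m\cos(j\vartheta)+O(k)$ for $g_j$. Since $m<1$, this order ends with $g_0=e_0$ when $n$ is large. Then $h_{\rm end}$ equals the last target, which has variance one and is independent of all the $h_i$. Equation (13) gives the upper endpoint.

**A nearly optimal order.** Learn the ordinary tasks first, followed by $g_0,g_1,\dots,g_k$ with targets $y_0,\dots,y_k$. Put $g_j^\perp=-\sin(j\vartheta)e_0+\cos(j\vartheta)e_*$. After task $g_j$, the component of $w$ in the plane of $e_0,e_*$ is $y_jg_j+p_jg_j^\perp$, where
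$$p_0=0,\qquad p_{j+1}=p_j\cos\vartheta-y_j\sin\vartheta.$$
Hence $h_{\rm end}=-p_k$ is independent of the $h_i$ and has variance at most $k\vartheta^2=O(1/k)$. By (13), this order comes within $O(1/k)$ of the lower endpoint.

Letting $k\to\infty$, with $n$ growing sufficiently fast, gives the required sequence. ∎
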